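# A Short Convergence Proof for the Simultaneous Projections Method for Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

De Pierro and Iusem showed that the simultaneous projections method for a finite system of linear inequalities, with fixed positive weights and relaxation parameters in a compact subinterval of $(0,2)$, converges from every starting point to a weighted least squares solution. This solution is feasible when the system is consistent. We give a short, self-contained proof. An orthogonal decomposition and the pigeonhole principle show that the steps decay geometrically. The existence of a least squares solution, the convergence of the iterates and a linear rate then follow together.

## 1. INTRODUCTION

Large systems of linear inequalities built from measured data, as in image reconstruction, often have no solution. One therefore wants to know what an iterative method does when consistency cannot be assumed.

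Cimmino [3] solved linear equations by averaging the reflections of the current point in all the hyperplanes of the system. Censor and Elfving [2] carried the scheme over to consistent systems of inequalities. De Pierro and Iusem [6, Theorem 3 and Section 5] proved that a relaxed average of the projections on the half spaces produces a convergent sequence for inconsistent systems too. Its limit minimizes a weighted sum $f$ of squared distances.

Their proof has two parts, and so does the shortest later proof known to us. The first part shows that $f$ attains its infimum. In [6] this is taken from the Frank-Wolfe theorem. It also follows from the closedness of finitely generated cones, for which Kager [7] has a short proof. See [5] for several existence proofs and [12] for related boundedness theorems. The second part shows that the distance from the iterates to each minimizer is nonincreasing, and then examines a cluster point. Today this is done through firm nonexpansiveness and the Krasnosel'skiĭ-Mann theorem [1, Chapters 4 and 5]; see also [4]. The second part is valid for general closed convex sets, provided that a minimizer exists.

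The proof given here is specific to linear inequalities and dispenses with both parts. It uses no theorem on polyhedra or cones, no nonexpansiveness and no cluster points. Apart from the usual estimate for a gradient step, it rests on one observation: if $x$ and $y$ violate the same inequalities, then $f(x)-f(y)$ is at most a constant times the squared gradient of $f$ at $x$. From some index on, the set of inequalities violated by each iterate recurs infinitely often. We may therefore take for $y$ an arbitrarily late iterate, and no minimizer is needed for comparison.

The passage from such a gradient inequality to geometric convergence is due to Polyak [11], and the inequality is well known for ordinary least squares (see [8]). Li and Pong [9, Theorem 3.1] combine inequalities of this type over finitely many pieces, in a neighborhood of a given point. The linear rate is not new either: once a minimizer is known to exist, it can be derived from error bounds, as in Luo and Tseng [10] or van Treek, Peña, Vera and Zuluaga [13]. What we have not met in earlier work is the comparison with later iterates, which reduces the whole theorem of [6], existence included, to linear algebra and a geometric series. None of the cited results is assumed below.

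## 2. THE ALGORITHM

Let $a^1,\dots,a^r$ be nonzero vectors of the Euclidean space $\mathbb{R}^n$, and let $b\in\mathbb{R}^r$. The system to be solved is

$$\langle a^i,x\rangle\leqslant b_i\qquad(1\leqslant i\leqslant r). \tag{1}$$

With $t_+=\max\{t,0\}$, the orthogonal projection on the $i$th half space is

$$P_ix=x-\frac{(\langle a^i,x\rangle-b_i)_+}{\|a^i\|^2}\,a^i. \tag{2}$$

Fix positive weights $\lambda_1,\dots,\lambda_r$ with sum 1, and put

$$Px=\sum_{i=1}^r\lambda_iP_ix,\qquad f(x)=\sum_{i=1}^r\lambda_i\|P_ix-x\|^2. \tag{3}$$

A minimizer of $f$ is called a *weighted least squares solution* of (1). The zeros of $f$ are exactly the solutions of (1).

ALGORITHM. Given $x^0\in\mathbb{R}^n$ and $0<\alpha<2$, set

$$x^{k+1}=x^k+\alpha(Px^k-x^k)\qquad(k\geqslant0). \tag{4}$$

Multiplying an inequality by a positive number changes neither $P$ nor $f$, so we assume from now on that $\|a^i\|^2=\lambda_i$. Let $A$ be the matrix with rows $a^i$, and define

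$$v(x)=(Ax-b)_+,\qquad g(x)=x-Px,$$

the positive part being taken in each coordinate. Then (2), (3) and the Cauchy-Schwarz inequality give, for all $x,h\in\mathbb{R}^n$,

$$f(x)=\|v(x)\|^2,\qquad g(x)=A^Tv(x),\qquad \|Ah\|\leqslant\|h\|. \tag{5}$$

## 3. AUXILIARY RESULTS

The first lemma is the standard estimate for a smooth convex function.

LEMMA 1. *For all $x,h\in\mathbb{R}^n$,*

$$0\leqslant f(x+h)-f(x)-2\langle g(x),h\rangle\leqslant\|h\|^2.$$

*Proof.* For real $t$ and $s$,

$$t_+^2+2t_+s\;\leqslant\;(t+s)_+^2\;\leqslant\;(t_++s)^2.$$

The left inequality says that the convex function $t\mapsto t_+^2$ lies above its tangent. The right one holds because $0\leqslant(t+s)_+\leqslant|t_++s|$. Put $t=(Ax-b)_i$ and $s=(Ah)_i$, sum over $i$, and use (5). ∎

Let $S(x)=\{i:\langle a^i,x\rangle>b_i\}$ be the set of inequalities violated by $x$.

LEMMA 2. *There is a constant $c>1$, depending only on $A$, such that*

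$$f(x)-f(y)\leqslant c\,\|g(x)\|^2\qquad\text{whenever }S(x)=S(y).$$

*Proof.* Let $S=S(x)=S(y)$. Let $A_S$ be $A$ with the rows outside $S$ replaced by zeros, and let $L$ be the range of $A_S$. Since $v(y)-v(x)=A_S(y-x)\in L$, the vectors $v(x)$ and $v(y)$ have the same component $w$ in $L^\perp=\ker A_S^T$. Write $v(x)=u+w$ with $u\in L$. Then

$$f(x)-f(y)\leqslant\|v(x)\|^2-\|w\|^2=\|u\|^2,\qquad g(x)=A_S^Tv(x)=A_S^Tu.$$

The linear map $A_S^T$ is injective on the finite-dimensional space $L$. Hence $\|u\|^2\leqslant c_S\|A_S^Tu\|^2$, with $c_S$ depending only on $A_S$. Take $c$ larger than 1 and than each of the finitely many $c_S$. ∎

## 4. CONVERGENCE RESULTS

We first show that sufficient decrease of $f$ along a sequence forces $g$ to decay geometrically. The sequence is not assumed to be bounded.

PROPOSITION 1. *Let $0<\delta\leqslant1$, and let $\{x^k\}$ be any sequence in $\mathbb{R}^n$ such that*

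$$f(x^{k+1})\leqslant f(x^k)-\delta\|g(x^k)\|^2\qquad(k\geqslant0). \tag{6}$$

*Then $\|g(x^k)\|=O(q^k)$, where $q=\sqrt{1-\delta/c}\in(0,1)$.*

*Proof.* The numbers $f(x^k)$ are nonnegative and nonincreasing, so they have a limit $m$. Put $e_k=f(x^k)-m\geqslant0$.

The sets $S(x^k)$ take finitely many values. Hence there is a $K$ such that, for each $k\geqslant K$, we have $S(x^j)=S(x^k)$ for infinitely many $j$. Apply Lemma 2 with $x=x^k$ and $y=x^j$, and let $j\to\infty$ through these indices:

$$e_k\leqslant c\,\|g(x^k)\|^2\qquad(k\geqslant K).$$

Now (6) gives $e_{k+1}\leqslant(1-\delta/c)e_k=q^2e_k$ for $k\geqslant K$. Using (6) once more,

$$\delta\|g(x^k)\|^2\leqslant e_k-e_{k+1}\leqslant e_k=O(q^{2k}).\qquad∎$$

THEOREM 1. *Let $0<\alpha<2$ and $x^0\in\mathbb{R}^n$. The sequence (4) converges to a minimizer $x^*$ of $f$, and $\|x^k-x^*\|=O(q^k)$ for some $q\in(0,1)$. If (1) is consistent, then $x^*$ solves (1).*

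*Proof.* The upper bound of Lemma 1, with $x=x^k$ and $h=-\alpha g(x^k)$, gives (6) with $\delta=\alpha(2-\alpha)\in(0,1]$. By Proposition 1,

$$\|x^{k+1}-x^k\|\leqslant2\|g(x^k)\|=O(q^k). \tag{7}$$

Summing the geometric series, we see that $x^k$ converges to some $x^*$ and that $\|x^k-x^*\|=O(q^k)$. Since $g$ is continuous, $g(x^*)=0$. The lower bound of Lemma 1 now reads $f(x^*+h)\geqslant f(x^*)$ for every $h$. If (1) is consistent, the minimum of $f$ is 0, so $x^*$ solves (1). ∎

For the sequence (4), inequality (6) is the descent property found in [6, Lemma 4]. Proposition 1 shows that this property is already enough for convergence.

REMARK. Farkas' lemma for inequalities comes out of the proof as a by-product. If (1) is inconsistent, then $p=v(x^*)$ is nonzero, and

$$p\geqslant0,\qquad A^Tp=g(x^*)=0,\qquad\langle b,p\rangle=-\langle Ax^*-b,p\rangle=-\|p\|^2<0.$$

Reading a theorem of the alternative off a least squares solution is a familiar device; see [5].

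## 5. THE CASE OF A VARIABLE RELAXATION PARAMETER

As in [6, Section 5], the parameter may change from step to step. Fix $\epsilon_1,\epsilon_2>0$ and let

$$x^{k+1}=x^k+\alpha_k(Px^k-x^k),\qquad\epsilon_1\leqslant\alpha_k\leqslant2-\epsilon_2. \tag{8}$$

THEOREM 2. *For every $x^0\in\mathbb{R}^n$, all the conclusions of Theorem 1 hold for the sequence (8).*

*Proof.* We have $\epsilon_1\epsilon_2\leqslant\alpha_k(2-\alpha_k)\leqslant1$. So Lemma 1, with $x=x^k$ and $h=-\alpha_kg(x^k)$, gives (6) with $\delta=\epsilon_1\epsilon_2$. Proposition 1 and the bound $0<\alpha_k<2$ give (7). The rest of the proof of Theorem 1 does not involve the parameter. ∎

The scheme of [2] also allows parameters larger than 2. There (6) can fail, and we make no claim about that case, which is the subject of the closing conjecture of [6].

## REFERENCES

1. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.
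2. Y. Censor and T. Elfving, New methods for linear inequalities, *Linear Algebra Appl.* 42:199–211 (1982).
3. G. Cimmino, Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari, *La Ricerca Scientifica*, Ser. II, Anno IX, 1:326–333 (1938).
4. P. L. Combettes, Inconsistent signal feasibility problems: least-squares solutions in a product space, *IEEE Trans. Signal Process.* 42:2955–2966 (1994).
5. L. Contesse, J.-B. Hiriart-Urruty, and J.-P. Penot, Least squares solutions of linear inequality systems: a pedestrian approach, *RAIRO Oper. Res.* 51:567–575 (2017).
6. A. R. De Pierro and A. N. Iusem, A simultaneous projections method for linear inequalities, *Linear Algebra Appl.* 64:243–253 (1985).
7. W. Kager, A short simple proof of closedness of convex cones and Farkas' lemma, arXiv:2208.11678 (2022).
8. H. Karimi, J. Nutini, and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition, arXiv:1608.04636 (2016).
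9. G. Li and T. K. Pong, Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods, arXiv:1602.02915 (2016, revised 2018).
10. Z.-Q. Luo and P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, *Ann. Oper. Res.* 46–47:157–178 (1993).
11. B. T. Polyak, Gradient methods for the minimisation of functionals, *USSR Comput. Math. Math. Phys.* 3:864–878 (1963).
12. D. Reem and Y. Censor, On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging, arXiv:2607.25797 (2026).
13. K. van Treek, J. F. Peña, J. C. Vera, and L. F. Zuluaga, Linear convergence and error bounds for optimization without strong convexity, arXiv:2510.27540 (2025).
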